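# The Price of Noise-Independent Feedback in Rare Event Simulation for Small Noise Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vanden-Eijnden and Weare showed that importance sampling for a small noise diffusion can have vanishing relative error with a feedback that does not depend on the noise amplitude. We determine when this is possible. For a uniformly elliptic diffusion with smooth bounded coefficients and terminal cost, some bounded noise-independent Markov feedback has vanishing error if and only if the limiting control problem has a unique, nondegenerate optimal trajectory. When there are several optimal trajectories, all nondegenerate, we compute the least asymptotic relative entropy of such a feedback. In dimension $d$ it is attained by inverse distance weighting with exponent $d+2$, and for a symmetric shock on the line it equals $\pi/(3\sqrt3)-\frac23\log 2$. In the same setting another noise-independent feedback keeps every moment of the normalized weight bounded. Finally, we give a planar problem with one degenerate optimal trajectory for which no such feedback has bounded error.

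## 1 Introduction

A basic task in rare event simulation is to estimate $\Phi^\epsilon(0,x_0)$ for small $\epsilon$, where

$$\Phi^\epsilon(t,x)=\mathbf E\big[e^{-g(X(T))/\epsilon}\,\big|\,X(t)=x\big] \tag{1}$$

and $X$ is the diffusion in $\mathbb R^d$ given by

$$dX=b(X)\,dt+\sqrt\epsilon\,\sigma(X)\,dW,\qquad X(0)=x_0. \tag{2}$$

By a *feedback* we mean a bounded Borel function $v:[0,T]\times\mathbb R^d\to\mathbb R^d$. It defines a sampling measure

$$\frac{dQ_v}{dP}=\exp\Big(\frac1{\sqrt\epsilon}\int_0^T\langle v(t,X),dW\rangle-\frac1{2\epsilon}\int_0^T|v(t,X)|^2dt\Big). \tag{3}$$

The importance sampling estimator averages $M$ independent copies of $e^{-g(X(T))/\epsilon}\,dP/dQ_v$ drawn under $Q_v$. Divided by its mean, this variable is $dQ_*/dQ_v$, where $Q_*$ is the probability measure proportional to $e^{-g(X(T))/\epsilon}P$. We measure its quality by

$$R^\epsilon(v)=\mathbf E_{Q_v}\Big[\Big(\frac{dQ_*}{dQ_v}\Big)^2\Big],\qquad \mathcal K^\epsilon(v)=\mathbf E_{Q_*}\Big[\log\frac{dQ_*}{dQ_v}\Big]\le\log R^\epsilon(v). \tag{4}$$

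The relative error is $\sqrt{(R^\epsilon-1)/M}$. The relative entropy $\mathcal K^\epsilon$ is the quantity that Chatterjee and Diaconis [1] relate to the necessary sample size.

For each $\epsilon$ the feedback $v^\epsilon=\epsilon\sigma^TD_x\log\Phi^\epsilon$ gives $Q_*$ exactly, but it presupposes the answer. Vanden-Eijnden and Weare [2] looked for a single feedback, the same for all $\epsilon$, whose error tends to zero.

**Definition 1.** *A feedback is* noise-independent *if it does not depend on $\epsilon$. It may depend on $b,\sigma,g,T$ and $x_0$. It has* vanishing error *if $R^\epsilon(v)\to1$ as $\epsilon\to0$, and* bounded error *if $\limsup_{\epsilon\to0}R^\epsilon(v)<\infty$.*

Their candidate is the optimal feedback $v^0$ of a deterministic control problem. They prove that it has vanishing error if it is uniformly log-efficient and the initial point lies in a region of strong regularity. They also report an experiment started on a shock, that is, at a point with several optimal trajectories. There the error keeps growing [2, Table 2]. We ask whether this is a defect of $v^0$ or of every noise-independent feedback.

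Earlier work analyzes particular schemes. Dupuis and Wang [3] note that one would prefer schemes free of the large deviation parameter. The subsolution method [4, 5] treats kinks by mollification and reaches log-efficiency by letting the mollification depend on that parameter. Expansions and refinements in the smooth regime appear in [6, 7, 8], and [9] improves samplers built around an instanton. The numerical experiments in [8] show a deterioration as the initial point approaches a shock. We know of no earlier lower bound that applies to all noise-independent feedbacks.

We prove such bounds here, together with constructions. Section 2 states the results. Section 3 treats two examples, the second of which proves Theorem 4. Section 4 shows that vanishing error requires regularity, and Section 5 treats shocks. The following assumptions are used throughout.

**Assumption 1.** *The functions $b$, $\sigma$ and $g$ are smooth and bounded, with bounded derivatives of all orders.*

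**Assumption 2.** *The matrix $a=\sigma\sigma^T$ is uniformly positive definite.*

An affine change of the state variable does not affect (3) or (4), so we take $x_0=0$ and $\sigma(0)=I$. The letters $c$ and $C$ denote positive constants independent of $\epsilon$.

## 2 Discussion and statements of main results

### 2.1 Background and motivation

The value function of the limiting control problem is

$$G(t,x)=\inf_{\varphi(t)=x}\Big\{\frac12\int_t^T|\sigma(\varphi)^{-1}(\dot\varphi-b(\varphi))|^2ds+g(\varphi(T))\Big\}. \tag{5}$$

We call the integral term the action. The function $G$ is the viscosity solution, with terminal value $g$, of

$$\partial_tG=H(x,D_xG),\qquad H(x,p)=-\langle b(x),p\rangle+\tfrac12|\sigma(x)^Tp|^2, \tag{6}$$

and $v^0=-\sigma^TD_xG$. An *optimal trajectory* is a minimizer in (5) at $(0,0)$. It is *nondegenerate* if the second variation of the cost there is positive definite.

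We use the following classical facts; see [10, Section I.10] and [11, Chapter 6].

* $G$ is bounded and Lipschitz, and minimizers have uniformly bounded speed.
* If $\varphi$ is optimal and $0<t\le T$, then $G$ is smooth near $(t,\varphi(t))$ and $\dot\varphi=b+\sigma v^0$ there. In particular, distinct optimal trajectories do not meet after time zero.
* $G$ is smooth near $(0,0)$ exactly when the optimal trajectory is unique and nondegenerate.
* If all optimal trajectories are nondegenerate, there are finitely many, $\varphi_1,\dots,\varphi_N$. Near the graph of $\varphi_i$ there is a smooth solution $G_i$ of (6) that agrees with $G$ near $(t,\varphi_i(t))$ for $t>0$. Near $(0,0)$ we have $G=\min_iG_i$.

In the last case we extend the $G_i$ to smooth functions with compact support and put $v_i=-\sigma^TD_xG_i$. The vectors $\beta_i=v_i(0,0)=\dot\varphi_i(0)-b(0)$ are distinct. We also put

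$$c_i=\exp\Big(-\frac12\int_0^T\operatorname{tr}(aD_x^2G_i)(t,\varphi_i(t))\,dt\Big),\qquad \alpha_i=\frac{c_i}{c_1+\dots+c_N}. \tag{7}$$

We will see that $\alpha_i$ is the limiting probability under $Q_*$ of following $\varphi_i$.

Two identities are used repeatedly. Write $\operatorname{Ent}_\zeta$ for relative entropy on the $\sigma$-field $\mathcal F_\zeta$ of a stopping time $\zeta\le T$. By Girsanov's theorem,

$$\operatorname{Ent}_\zeta(Q_{v'}|Q_v)=\frac1{2\epsilon}\mathbf E_{Q_{v'}}\int_0^\zeta|v-v'|^2(t,X)\,dt. \tag{8}$$

If $v=-\sigma^TD_xS$ with $S$ of class $C^2$, Itô's formula gives

$$\log\frac{dQ_v}{dP}\Big|_{\mathcal F_t}=-\frac{S(t,X(t))-S(0,0)}\epsilon+\int_0^t\mathcal D_\epsilon[S](s,X)\,ds, \tag{9}$$

where

$$\mathcal D_\epsilon[S]=\frac{\partial_tS-H(x,D_xS)}\epsilon+\frac12\operatorname{tr}(aD_x^2S).$$

The source of our lower bounds is easy to describe. At a shock, a path drawn from $Q_*$ chooses its trajectory at a time of order $\epsilon$. At such times the paths for two comparable noise levels visit the same region, but their zero variance drifts differ there. After rescaling, these drifts solve Burgers' equation with two different viscosities. One function can do both only if it is affine, which corresponds to a Gaussian target.

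### 2.2 Main results

The first theorem is a converse to the vanishing error theorem of [2], valid for all noise-independent feedbacks. It makes no assumption on the set of optimal trajectories or on the type of their degeneracy.

**Theorem 1.** *The following are equivalent.*

1. *Some noise-independent feedback has vanishing error.*
2. *Some noise-independent feedback satisfies $\mathcal K^\epsilon(v)\to0$.*
3. *The optimal trajectory is unique and nondegenerate.*

At a nondegenerate shock the unavoidable loss can be computed. Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$.

**Theorem 2.** *Suppose that there are $N\ge2$ optimal trajectories, all nondegenerate, and let*

$$\kappa=\frac1{\omega_d}\int_{\mathbb R^d}\min_{u\in\mathbb R^d}\sum_{i=1}^N\frac{\alpha_i|u-\beta_i|^2}{|z-\beta_i|^{d+2}}\,dz+\sum_{i=1}^N\alpha_i\log\alpha_i. \tag{10}$$

*Then $\kappa>0$. Every noise-independent feedback satisfies*

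$$\limsup_{\epsilon\to0}\mathcal K^\epsilon(v)\ge\kappa,\qquad\text{and hence}\qquad\limsup_{\epsilon\to0}R^\epsilon(v)\ge e^\kappa.$$

*The feedback*

$$v^\sharp(t,x)=\frac{\sum_i\alpha_i|x-\varphi_i(t)|^{-d-2}\,v_i(t,x)}{\sum_i\alpha_i|x-\varphi_i(t)|^{-d-2}}, \tag{11}$$

*extended to $x=\varphi_i(t)$ by continuity in $x$, satisfies $\mathcal K^\epsilon(v^\sharp)\to\kappa$.*

The constant $\kappa$ depends only on $d$, the weights $\alpha_i$, and the configuration $(\beta_i)$ up to similarity. Formula (11) is the interpolation rule of Shepard [12], with an exponent selected by the problem.

Although the error cannot vanish at such a shock, it need not grow.

**Theorem 3.** *Suppose that all optimal trajectories are nondegenerate. Then there is a noise-independent feedback $v$ such that*

$$\limsup_{\epsilon\to0}\mathbf E_{Q_v}\big[(dQ_*/dQ_v)^p\big]<\infty\qquad\text{for every }p\ge1.$$

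*If $N=1$, it has vanishing error.*

The case $N=1$ is a variant of the result of [2], in which a change of the feedback away from the optimal trajectory replaces the log-efficiency hypothesis. The new case is $N\ge2$. Nondegeneracy cannot simply be dropped, even when the optimal trajectory is unique.

**Theorem 4.** *Let $d=2$, $b=0$, $\sigma=I$ and $T=1$. Suppose that $F(y)=g(y)+\frac12|y|^2$ is positive for $y\ne0$ and that, near the origin,*

$$F(y)=y_1^2y_2^2+y_1^6+y_2^6.$$

*There is $c>0$ such that every noise-independent feedback satisfies*

$$\log R^\epsilon(v)\ge\mathcal K^\epsilon(v)\ge c\,\big(\log(1/\epsilon)\big)^{2/3}$$

*along some sequence $\epsilon\to0$.*

These lower bounds concern Markov feedbacks. They do not apply to a sampler that first draws an index $i$ at random and then uses $v_i$. Rather, they show when some such device, or a dependence on $\epsilon$, is necessary. We do not determine the best value of $\limsup R^\epsilon$ at a shock, and we do not claim that the exponent $2/3$ is sharp.

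## 3 Illustrative examples

### 3.1 A symmetric shock

Let $d=1$, $b=0$ and $\sigma=1$. Let $g$ be even, and suppose that $g(y)+y^2/(2T)$ has exactly two global minima, both nondegenerate. Up to a modification of $g$ away from these points, this covers the experiment in [2, Table 2]. Here $\alpha_1=\alpha_2=\frac12$, and by scaling we may take $\beta_i=\pm1$ in (10). Thus

$$\kappa=\int_{\mathbb R}\frac{dz}{|z-1|^3+|z+1|^3}-\log2=\frac\pi{3\sqrt3}-\frac23\log2=0.1425\ldots$$

Every noise-independent feedback therefore has a relative error per sample above $0.39$ for arbitrarily small values of $\epsilon$.

The behavior of $v^0$ is visible in the model $g(x)=-|x|$, which violates Assumption 1 but can be solved exactly. There $v^0=\operatorname{sgn}x$. By Tanaka's formula one sample equals $e^{T/(2\epsilon)}e^{\mathcal L/\epsilon}$, where $\mathcal L$ is the local time of $X$ at zero. Under the sampling measure, $\mathcal L/\epsilon$ converges in law to an exponential variable of rate $2$. Since $\Phi^\epsilon(0,0)\sim2e^{T/(2\epsilon)}$, Fatou's lemma gives $R^\epsilon(v^0)\to\infty$. This is the kind of growth that Theorem 3 avoids.

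### 3.2 A degenerate optimal trajectory

*Proof of Theorem 4.* Under $Q_*$ the end point $y=X(1)$ has law $\nu_\epsilon\propto e^{-F/\epsilon}dy$, and $X$ is a Brownian bridge to $y$. Hence

$$v^\epsilon(t,x)=\frac{\mathbf E_{Q_*}[y\,|\,X(t)=x]-x}{1-t}.$$

Put

$$\tau=\frac t{1-t},\qquad z=\frac xt,\qquad r=\sqrt{\epsilon/\tau},\qquad u_\tau(z)=x+(1-t)v(t,x).$$

Then $X(t)/t$ is $y$ plus an independent centered Gaussian vector of covariance $r^2I$. For fixed $\tau$, let $\rho_r$ be its density and let $\bar y_r(z)$ be the conditional mean of $y$. By (8),

$$\mathcal K^\epsilon(v)=\frac12\int_0^\infty\frac{d\tau}\tau\int r^{-2}|u_\tau(z)-\bar y_r(z)|^2\rho_r(z)\,dz. \tag{12}$$

The function $u_\tau$ does not depend on $r$.

We need two properties of $\nu_\epsilon$. Integrating first in the coordinate of smaller modulus shows that $\int_{s\le|y|\le2s}e^{-F/\epsilon}dy\le C\sqrt\epsilon$ for all $s>0$. Also $F\le3\epsilon$ on

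$$\Gamma_\epsilon=\{\epsilon^{1/4}\le y_1\le\epsilon^{1/6},\ |y_2|\le\sqrt\epsilon/y_1\}.$$

So $\int e^{-F/\epsilon}dy$ is of exact order $\sqrt\epsilon\log(1/\epsilon)$. It follows that each dyadic annulus has $\nu_\epsilon$-mass at most $C/\log(1/\epsilon)$, and that the density of $\nu_\epsilon$ on $\Gamma_\epsilon$ is at least $c/(\sqrt\epsilon\log(1/\epsilon))$.

Fix a small $\tau$, and put $L=\log(1/\tau)$ and $\delta=L^{-1/3}$. For each power of two $s\in[\tau^{0.4},\tau^{0.3}]$ let

$$\Omega_s=[s,2s)\times[-\delta s,\delta s].$$

If $\delta s\le r\le2s$, then $\epsilon=\tau r^2$ lies in $[\tau^2,\tau]$ and satisfies $\epsilon^{1/4}\le C\tau^{0.05}s$ and $3s\le\epsilon^{1/6}$. For $z\in\Omega_s$ we compare two ranges of $r$.

If $s\le r\le2s$, the part of $\Gamma_\epsilon$ in $\{|y|\le s\}$ has mass at least $c$. Therefore $r^{-2}\rho_r(z)\ge cs^{-4}$. Summing over annuli,

$$|\bar y_r(z)|\le C\int|y|e^{-|y-z|^2/(2r^2)}\nu_\epsilon(dy)\le\frac{Cs}L\le\frac s{10}.$$

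If $\delta s\le r\le2\delta s$, the part of $\Gamma_\epsilon$ with $|y_1-z_1|\le r$ has mass at least $c\delta/L$ and lies within $3r$ of $z$. Therefore $r^{-2}\rho_r(z)\ge c/(L\delta^3s^4)=cs^{-4}$, and

$$|\bar y_r(z)-z|\le\frac s4+\frac{CL}\delta\sup_{w\ge s/4}we^{-w^2/(2r^2)}\le\frac s2.$$

In particular $|\bar y_r(z)|\ge s/2$.

Whatever $u_\tau(z)$ is, it stays at distance at least $s/5$ from $\bar y_r(z)$ throughout one of the two ranges. The sets $\Omega_s$ are disjoint, have area $2\delta s^2$, and number at least $cL$. Hence

$$\int_{\sqrt\tau}^1\frac{dr}r\int r^{-2}|u_\tau-\bar y_r|^2\rho_r\,dz\ge cL\delta=cL^{2/3}.$$

At fixed $\tau$ we have $d\epsilon/\epsilon=2\,dr/r$. Integrating over $e^{-2n}\le\tau\le e^{-n}$ and using (12), we obtain for all large $n$

$$\int_{e^{-4n}}^{e^{-n}}\mathcal K^\epsilon(v)\,\frac{d\epsilon}\epsilon\ge cn^{5/3}.$$

So $\mathcal K^\epsilon(v)\ge cn^{2/3}$ for some $\epsilon\in[e^{-4n},e^{-n}]$. □

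## 4 Vanishing error requires regularity

In Theorem 1, statement 1 implies statement 2 by (4), and statement 3 implies statement 1 by Theorem 3. This section proves that 2 implies 3. There are three steps.

1. For short times, $Q_*$ is close to a mixture of smooth samplers. The mixing measure $\nu_\epsilon$ is a Gibbs measure on initial controls.
2. If one feedback serves two noise levels, then nonzero blow-up limits of $\nu_\epsilon$ are Gaussian.
3. No mass is lost in the relevant limits. This forces $\nu_\epsilon$ to concentrate on the scale $\epsilon^{1/2-o(1)}$.

The third step is needed because of examples like that of Section 3.2, where the mass is spread thinly over many scales and no single blow-up detects it.

### 4.1 Step 1: a mixture representation

We use Aronson's estimates [13] in the following form. Consider diffusions with bounded drift and a bounded, Lipschitz, uniformly elliptic diffusion matrix, possibly weighted by a bounded potential. Their densities obey two-sided Gaussian bounds on bounded time intervals and are locally Hölder at positive times, with constants depending only on the bounds on the coefficients. In particular, within such a family weak convergence of the marginals implies locally uniform convergence of the densities.

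**Lemma 1.** *Let $S$ solve (6) on $[0,t_0]\times\mathbb R^d$, with bounded derivatives of all positive orders. Let $v=-\sigma^TD_xS$, and let $\varphi$ solve $\dot\varphi=b+\sigma v$ with $\varphi(0)=0$. For $\epsilon\le1$ the density $\rho(t,\cdot)$ of $X(t)$ under $Q_v$ satisfies*

$$C_0^{-1}e^{-C_0|z|^2}\le(\epsilon t)^{d/2}\rho(t,x)\le C_0e^{-|z|^2/C_0},\qquad z=\frac{x-\varphi(t)}{\sqrt{\epsilon t}}, \tag{13}$$

*where $C_0\ge1$ depends only on $b$, $\sigma$, $t_0$ and the bounds on $S$.*

*Proof.* Let $\Psi_t$ be the flow of $b+\sigma v$. By Itô's formula, $\epsilon^{-1/2}\Psi_t^{-1}(X(t))$ is a diffusion with drift $O(\sqrt\epsilon)$. Its diffusion matrix is bounded, Lipschitz and elliptic uniformly in $\epsilon$. Apply Aronson's bounds to it, and use that $\Psi_t$ is bi-Lipschitz with $\Psi_t(0)=\varphi(t)$. □

The next proposition collects classical Laplace asymptotics in the form we need.

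**Proposition 1.** *There are a compact set $\mathcal B\subset\mathbb R^d$, a function $F\ge0$ smooth near $\mathcal B$, a continuous $k>0$ on $\mathcal B$, and solutions $S_\beta$ of (6) on some strip $[0,t_0]\times\mathbb R^d$, with the following properties.*

*(a) $S_\beta(t,x)$ is smooth in $(t,x,\beta)$, with bounded derivatives, for $\beta$ near $\mathcal B$. Moreover $S_\beta(0,0)=0$ and $D_xS_\beta(0,0)=-\beta$.*

*(b) The zeros of $F$ are interior to $\mathcal B$. They correspond bijectively to the optimal trajectories through $\beta=\dot\varphi(0)-b(0)$, and $\varphi$ is nondegenerate if and only if $D^2F(\beta)$ is positive definite.*

*(c) Let $\nu_\epsilon$ be the probability measure on $\mathcal B$ proportional to $ke^{-F/\epsilon}d\beta$. As $(\epsilon,t,x)\to0$,*

$$\frac{\Phi^\epsilon(t,x)}{\Phi^\epsilon(0,0)}=(1+o(1))\,h_\epsilon(t,x),\qquad h_\epsilon=\int e^{-S_\beta/\epsilon}\,\nu_\epsilon(d\beta). \tag{14}$$

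*Proof.* Let $C_1$ exceed the speed of all optimal trajectories, and fix a small $t_1>0$. Let $A(t,x;y)$ be the least action from $(t,x)$ to $(t_1,y)$. Short extremals are unique nondegenerate minimizers. So for $(t,x)$ near $(0,0)$ and $|y|\le C_1t_1$, the function $A$ is smooth and solves (6) in $(t,x)$, and $y\mapsto\beta=-D_xA(0,0;y)$ is a diffeomorphism onto its image. Put

$$F(\beta)=A(0,0;y)+G(t_1,y)-G(0,0),\qquad S_\beta(t,x)=A(t,x;y)-A(0,0;y).$$

By dynamic programming, $F\ge0$ and its zeros correspond to the optimal trajectories. By Section 2.1, $F$ is smooth near them. Let $\mathcal B$ be a small compact neighborhood of the zero set. The function $F$ results from minimizing the cost with $\varphi(t_1)$ fixed, and these constrained minima are nondegenerate. This gives (b). To make $S_\beta$ global, cut off $S_\beta(0,\cdot)$ away from the origin and solve (6) by characteristics for a short time. This changes nothing near $(0,0)$ and gives (a).

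For (c) we use two known asymptotics. First, the transition density satisfies

$$p^\epsilon(t,x;t_1,y)=\epsilon^{-d/2}e^{-A(t,x;y)/\epsilon}\big(k_1(t,x;y)+o(1)\big)$$

uniformly on the set above, with $k_1$ continuous and positive [14]. (To recover this, apply (9) on $[t,t_1]$ to the solution of (6) that is linear at time $t$ with slope $D_xA(t,x;y)$. Then $p^\epsilon e^{A/\epsilon}$ is the density of the tilted process, weighted by a bounded potential, at the end of its deterministic trajectory. In the coordinates of Lemma 1 the coefficients converge to functions of time alone, so the rescaled densities converge locally uniformly to a multiple of a Gaussian density.)

Second, $e^{G/\epsilon}\Phi^\epsilon$ converges to a positive continuous function, uniformly on compact subsets of a region of strong regularity [15]. This applies to the points $(t_1,y)$ corresponding to $\mathcal B$.

Insert both expansions in $\Phi^\epsilon(t,x)=\int p^\epsilon(t,x;t_1,y)\Phi^\epsilon(t_1,y)\,dy$. By the large deviation upper bound [16], the remaining values of $y$ contribute an exponentially smaller amount, uniformly for $(t,x)$ near $(0,0)$. Changing variables from $y$ to $\beta$ gives (14). □

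Put $v_\beta=-\sigma^TD_xS_\beta$ and $P^\beta=Q_{v_\beta}$, and let $\varphi_\beta$ be the corresponding trajectory in Lemma 1. Let $\hat Q^\epsilon$ be the measure defined on $\mathcal F_{t_0}$ by the $\epsilon$-dependent feedback

$$\hat v^\epsilon=\epsilon\sigma^TD_x\log h_\epsilon=\frac1{h_\epsilon}\int v_\beta\,e^{-S_\beta/\epsilon}\,\nu_\epsilon(d\beta).$$

The backward Kolmogorov operator maps $e^{-S/\epsilon}$ to $-\mathcal D_\epsilon[S]e^{-S/\epsilon}$. So $\mathcal D_\epsilon[-\epsilon\log h_\epsilon]$ is an average of the bounded functions $\mathcal D_\epsilon[S_\beta]$, and (9) gives, on $\mathcal F_t$,

$$\frac{dP^\beta}{dP}=e^{-S_\beta(t,X(t))/\epsilon+O(t)},\qquad\frac{d\hat Q^\epsilon}{dP}=h_\epsilon(t,X(t))\,e^{O(t)}. \tag{15}$$

For the rest of Section 4, $v$ is a noise-independent feedback with $\mathcal K^\epsilon(v)\to0$.

**Lemma 2.** *The quantity $J(\epsilon,t)=\operatorname{Ent}_t(\hat Q^\epsilon|Q_v)$ tends to zero as $(\epsilon,t)\to0$.*

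*Proof.* Let $\zeta$ be the minimum of $t$ and the exit time of $X$ from the ball of radius $\sqrt t$. On $\mathcal F_\zeta$ we have $dQ_*/dP=\Phi^\epsilon(\zeta,X(\zeta))/\Phi^\epsilon(0,0)$. So $d\hat Q^\epsilon/dQ_*\to1$ uniformly there, by (14) and (15).

Let $\Lambda=\log(dQ_*/dQ_v)$ on $\mathcal F_\zeta$. Then $\mathbf E_{Q_*}\Lambda\le\mathcal K^\epsilon(v)$, and $\mathbf E_{Q_*}|\Lambda|\le\mathcal K^\epsilon(v)+1$ because $x\log x\ge-1/e$. It follows that $\operatorname{Ent}_\zeta(\hat Q^\epsilon|Q_v)\to0$.

By (8), the interval $[\zeta,t]$ adds at most $C\epsilon^{-1}\hat Q^\epsilon(\zeta<t)$. This is $O(\epsilon^{-1}e^{-c/\epsilon})$, since the drift is bounded and the martingale part has quadratic variation at most $C\epsilon t$. □

We also need an expansion of $f=S_\beta-S_m$ for $\beta,m\in\mathcal B$. Write $\gamma=\beta-m$ and $x=\varphi_m(t)+\xi$. All derivatives of $f$ are $O(|\gamma|)$, and $D_xf(0,0)=-\gamma$. By (6), $\frac d{dt}f(t,\varphi_m(t))=\frac12|\sigma^TD_xf|^2$. Consequently

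$$\begin{aligned}f&=\tfrac t2|\gamma|^2-\langle\gamma,\xi\rangle+O\big(t^2|\gamma|^2+|\gamma||\xi|(t+|\xi|)\big),\\ v_\beta-v_m&=\gamma+O\big(|\gamma|(t+|\xi|)\big).\end{aligned} \tag{16}$$

After decreasing $t_0$ and increasing $C_0$, we also have, for all $\xi$,

$$\tfrac t4|\gamma|^2-C_0|\gamma||\xi|\le f\le t|\gamma|^2+C_0|\gamma||\xi|,\qquad|v_\beta-v_m|\le C_0|\gamma|. \tag{17}$$

### 4.2 Step 2: blow-up limits are Gaussian

Fix $\lambda>1$. A *blow-up* consists of sequences $\epsilon_n\to0$, $m_n\in\mathcal B$ and $\ell_n>0$ with $\ell_n/\sqrt{\epsilon_n}\to\infty$, subject to the following condition. For $j\in\{1,\lambda\}$, the image $\mu_{j,n}$ of $\nu_{j\epsilon_n}$ under $\beta\mapsto(\beta-m_n)/\ell_n$ converges vaguely to a measure $\mu_j$. This condition can always be arranged by passing to a subsequence. We usually omit the index $n$.

**Lemma 3.** *If $\mu_1$ and $\mu_\lambda$ are nonzero, they are multiples of Gaussian laws $\mathcal N(\bar y,\Sigma)$ and $\mathcal N(\bar y,\lambda\Sigma)$, with the same $\bar y$ and the same, possibly singular, $\Sigma$.*

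*Proof.* Put $t=\epsilon s/\ell^2$, $\xi=\epsilon z/\ell$ and $\gamma=\ell y$. By (16), $f/\epsilon\to\frac s2|y|^2-\langle y,z\rangle$ locally uniformly. By (17), large values of $y$ contribute negligibly to the integrals defining $h_{j\epsilon}$ and $\hat v^{j\epsilon}$. So, locally uniformly in $s>0$ and $z$,

$$h_{j\epsilon}\,e^{S_m/(j\epsilon)}\to\psi_j(s,z)=\int e^{(\langle y,z\rangle-s|y|^2/2)/j}\mu_j(dy)>0,\qquad\frac{\hat v^{j\epsilon}-v_m}\ell\to j\nabla\log\psi_j.$$

By (13) and (15), the density of $z$ under $\hat Q^{j\epsilon}$ is bounded below on compact sets. Since $\ell^2dt/\epsilon=ds$, Lemma 2 and (8) show that $(v-\hat v^{j\epsilon})/\ell\to0$ in $L^2_{\rm loc}(ds\,dz)$ for both values of $j$. The feedback $v$ is the same in the two cases, so

$$u:=\nabla\log\psi_1=\lambda\nabla\log\psi_\lambda.$$

Now $\partial_s\psi_j+\frac j2\Delta\psi_j=0$. By the Cole–Hopf transformation,

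$$\partial_su+(u\cdot\nabla)u+\tfrac j2\Delta u=0\qquad\text{for }j=1\text{ and }j=\lambda.$$

Hence $\Delta u=0$. The function $\log\psi_1$ is convex in $z$, so for each vector $e$ the function $\langle e,D_zu\,e\rangle$ is harmonic and nonnegative. By Liouville's theorem it is constant in $z$.

Thus $\log\psi_j(1,\cdot)$ is a polynomial of degree at most two, and $e^{-|y|^2/(2j)}\mu_j$ is a multiple of a Gaussian law. Since $\mu_j$ is finite, it is itself a multiple of some $\mathcal N(\bar y_j,j\Sigma_j)$. Finally, $j\nabla\log\psi_j\to\bar y_j+\Sigma_jz$ as $s\to0$, so $\bar y_j$ and $\Sigma_j$ do not depend on $j$. □

### 4.3 Step 3: no mass is lost

From now on $\lambda=8C_0^3$.

**Lemma 4.** *There is $q_0\in[\frac12,1)$ such that, in every blow-up with $\mu_{\lambda,n}\{|y|\le2\}\ge q_0$ for all $n$, the limit $\mu_1$ is a probability measure.*

*Proof.* The constants below do not depend on $q_0\ge\frac12$. The measures $P^m$ and $Q_v$ are taken at noise level $\epsilon$.

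Let $t\le\epsilon/\ell^2$, and now write $\xi=\sqrt{\epsilon t}\,z$. The upper bound on $f$ in (17), applied for $|\gamma|\le2\ell$, gives

$$h_{\lambda\epsilon}\,e^{S_m/(\lambda\epsilon)}\ge ce^{-2C_0|z|}.$$

This has two consequences. First, by (13), (15) and the inequality $C_0/\lambda<1/C_0$, the density of $X(t)$ under $P^m$ is at most $C$ times its density under $\hat Q^{\lambda\epsilon}$. Second, by (17) and the inequality $C_0|\gamma||\xi|\le\frac t8|\gamma|^2+2C_0^2\epsilon|z|^2$,

$$|\hat v^{\lambda\epsilon}-v_m|\le Ce^{2C_0|z|+2C_0^2|z|^2/\lambda}\int|\gamma|\,e^{-t|\gamma|^2/(8\lambda\epsilon)}\,\nu_{\lambda\epsilon}(d\beta).$$

By (13) and the choice of $\lambda$, the square of the prefactor has bounded expectation under $P^m$.

Define

$$a_n(r)=\int\sqrt r\,|y|\,e^{-r|y|^2/(8\lambda)}\mu_{\lambda,n}(dy).$$

Fix $s\le1$ and put $t=s\epsilon/\ell^2$. Write $v-v_m=(v-\hat v^{\lambda\epsilon})+(\hat v^{\lambda\epsilon}-v_m)$ in (8). The two consequences above give

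$$\operatorname{Ent}_t(P^m|Q_v)\le CJ(\lambda\epsilon,t)+C\int_0^sa_n(r)^2\frac{dr}r\le o(1)+C\sup_{r\le s}a_n(r). \tag{18}$$

The last step uses $\int_0^\infty a_n(r)\,dr/r\le\sqrt{8\pi\lambda}$, which follows from Fubini's theorem. By Pinsker's inequality and Lemma 2, the total variation distance between $P^m$ and $\hat Q^\epsilon$ on $\mathcal F_t$ is at most $o(1)+C\sup_{r\le s}a_n(r)^{1/2}$.

Consider the event $E=\{|X(t)-\varphi_m(t)|\le K\sqrt{\epsilon t}\}$. By (13), $P^m(E)\ge1-C/K^2$. By (15) and (17), for $\beta=m+\ell y$,

$$P^\beta(E)\le\min\big(1,\,Ce^{-s|y|^2/4+C_0K|y|}\big).$$

The right side vanishes as $|y|\to\infty$. Since $\hat Q^\epsilon(E)=e^{O(t)}\int P^\beta(E)\,\nu_\epsilon(d\beta)$, we get $\limsup\hat Q^\epsilon(E)\le\mu_1(\mathbb R^d)$. Letting $K\to\infty$ gives

$$1-\mu_1(\mathbb R^d)\le C\limsup_{n\to\infty}\,\sup_{r\le s}a_n(r)^{1/2}\qquad\text{for every }s\in(0,1]. \tag{19}$$

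By hypothesis, $a_n(r)\le2\sqrt r+C(1-q_0)$. If $q_0$ is close enough to one, (19) therefore shows that $\mu_1\ne0$.

It remains to show that the right side of (19) tends to zero with $s$. Otherwise there are a subsequence and $r_n\to0$ with $a_n(r_n)\ge c$. Pass to a blow-up with $\ell_n$ replaced by $\ell_n/\sqrt{r_n}$. Both new limits have an atom at the origin, because $\mu_1$ and $\mu_\lambda$ are nonzero. By Lemma 3 they are multiples of Gaussian laws, so they are concentrated at the origin. But $a_n(r_n)$ is the integral of $|y|e^{-|y|^2/(8\lambda)}$ against the newly rescaled measure, and hence tends to zero. This is a contradiction. □

*Proof that 2 implies 3 in Theorem 1.* Fix $q\in[q_0,1)$, and let $\varrho(\epsilon)$ be the least radius of a closed ball of $\nu_\epsilon$-mass at least $q$. We claim that if $\epsilon_n\to0$, $\ell_n\ge\varrho(\lambda\epsilon_n)$ and $\ell_n/\sqrt{\epsilon_n}\to\infty$, then

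$$\limsup_{n\to\infty}\varrho(\epsilon_n)/\ell_n\le\lambda^{-1/2}. \tag{20}$$

Choose $m_n\in\mathcal B$ in a ball of radius $\ell_n$ and $\nu_{\lambda\epsilon_n}$-mass at least $q$, and extract a blow-up from any given subsequence. Then $\mu_\lambda$ gives mass at least $q$ to a closed unit ball. By Lemmas 3 and 4, $\mu_1=\mathcal N(\bar y,\Sigma)$ and $\mu_\lambda\le\mathcal N(\bar y,\lambda\Sigma)$. So $\mu_1$ gives mass at least $q$ to a closed ball of radius $\lambda^{-1/2}$. Being Gaussian, it gives mass more than $q$ to every larger concentric open ball. This proves (20).

It follows that for each $\eta>0$ there is $K$ such that

$$\frac{\varrho(\epsilon)}{\sqrt\epsilon}\le(1+\eta)\max\Big\{\frac{\varrho(\lambda\epsilon)}{\sqrt{\lambda\epsilon}},K\Big\}\qquad\text{for }\epsilon<1/K.$$

Indeed, a violation for each $K=n$ would contradict (20) with $\ell_n=\max\{\varrho(\lambda\epsilon_n),n\sqrt{\lambda\epsilon_n}\}$. Iterating, we obtain

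$$\varrho(\epsilon)\le\epsilon^{1/2-o(1)}. \tag{21}$$

Suppose that $F$ has a degenerate zero. By Taylor's theorem, $F\le C\epsilon$ on a box with one side $\epsilon^{1/3}$ and the others $\epsilon^{1/2}$. The density of $\nu_\epsilon$ is then at most $C\epsilon^{-d/2+1/6}$. So $\varrho(\epsilon)\ge c\epsilon^{1/2-1/(6d)}$, contrary to (21).

Thus all zeros are nondegenerate, and there are finitely many. By Laplace's method, $\nu_\epsilon$ converges to a measure with positive mass at each of them. If there were two or more, a choice of $q$ close to one would give $\varrho(\epsilon)\ge c$, again contrary to (21). □

## 5 Feedbacks at a shock

In this section all optimal trajectories are nondegenerate. Put $P^i=Q_{v_i}$. For a small $r>0$ let $E_i$ be the event that $X$ stays within distance $r$ of $\varphi_i$ on $[0,T]$. These events are disjoint, and $P^i(E_i^c)$ is exponentially small. By the large deviation upper bound, so is $Q_*(E_0)$, where $E_0$ is the complement of their union.

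By (9), on $E_i$,

$$e^{-(g(X(T))-G(0,0))/\epsilon}\frac{dP}{dP^i}=\exp\Big(-\frac12\int_0^T\operatorname{tr}(aD_x^2G_i)(t,X)\,dt\Big)=c_i+O(r).$$

Since $r$ is arbitrary, we conclude that

$$e^{G(0,0)/\epsilon}\Phi^\epsilon(0,0)\to\sum_ic_i,\qquad\frac{dQ_*}{dP^i}=\alpha_i+O(r)+o(1)\quad\text{uniformly on }E_i. \tag{22}$$

### 5.1 The least relative entropy

**Lemma 5.** *Let $v$ be noise-independent, and put $D_i=\frac1{2\epsilon}\mathbf E_{P^i}\int_0^T|v-v_i|^2dt$. Then*

$$\mathcal K^\epsilon(v)=(1+o(1))\sum_i\alpha_iD_i+\sum_i\alpha_i\log\alpha_i+o(1).$$

*Proof.* Put $e_0=Q_*(E_0)$. By Jensen's inequality, the contribution of $E_0$ to $\mathcal K^\epsilon(v)$ lies between $e_0\log e_0$ and $e_0\log(R^\epsilon(v)/e_0)$. It tends to zero because $R^\epsilon(v)\le e^{C/\epsilon}$.

On $E_i$ write $\log(dQ_*/dQ_v)=\log(dQ_*/dP^i)+\Lambda_i$, where $\Lambda_i=\log(dP^i/dQ_v)$. We have $\mathbf E_{P^i}\Lambda_i=D_i$ and $\mathbf E_{P^i}|\Lambda_i|\le D_i+1$. The $L^2(P^i)$ norm of $\Lambda_i$ is $O(1/\epsilon)$, so its integral over $E_i^c$ is negligible. By (22), the contribution of $E_i$ is

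$$\alpha_i(D_i+\log\alpha_i)+\big(O(r)+o(1)\big)(1+D_i).$$

Sum over $i$, and use that $r$ is arbitrary. □

The lower bound below comes from averaging over the scale-invariant measure $d\epsilon/\epsilon$. This is a standard device for unknown scale parameters in statistical decision theory [17].

*Proof of Theorem 2.* Put $t=\epsilon s$, $x=t(b(0)+z)$ and $u_t(z)=v(t,x)$. Under $P^i$ the process $X(\epsilon s)/\epsilon$ converges to a Brownian motion with drift $b(0)+\beta_i$. By the estimates recalled in Section 4.1, the density of $z$ converges, locally uniformly in $s>0$ and $z$, to $n_s(z-\beta_i)$. Here

$$n_s(z)=\Big(\frac s{2\pi}\Big)^{d/2}e^{-s|z|^2/2},\qquad\int_0^\infty n_s(z)\,ds=\frac2{\omega_d|z|^{d+2}}. \tag{23}$$

Thus, for each $K>1$,

$$\sum_i\alpha_iD_i\ge\frac12\int_{1/K}^K\int_{|z|\le K}\sum_i\alpha_i|u_{\epsilon s}(z)-\beta_i|^2n_s(z-\beta_i)\,dz\,ds-o(1).$$

Average over $\epsilon\in[e^{-2L},e^{-L}]$ with respect to $d\epsilon/(L\epsilon)$. The integrand is bounded, so replacing $u_{\epsilon s}$ by $u_\epsilon$ changes the average by $O(1/L)$. The value $u_\epsilon(z)$ does not depend on $s$. Letting $L\to\infty$ therefore gives

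$$\limsup_{\epsilon\to0}\sum_i\alpha_iD_i\ge\frac12\int_{|z|\le K}\min_u\sum_i\alpha_i|u-\beta_i|^2\int_{1/K}^Kn_s(z-\beta_i)\,ds\,dz.$$

Let $K\to\infty$ and use (23) and Lemma 5. We obtain $\limsup\mathcal K^\epsilon(v)\ge\kappa$.

Now take $v=v^\sharp$. The minimum in (10) is attained at

$$u^\sharp(z)=\frac{\sum_i\alpha_i|z-\beta_i|^{-d-2}\beta_i}{\sum_i\alpha_i|z-\beta_i|^{-d-2}},$$

and $u_t\to u^\sharp$ locally uniformly as $t\to0$. Distinct optimal trajectories have distinct initial velocities and do not meet later, so $|\varphi_i(t)-\varphi_j(t)|\ge ct$ for $i\ne j$. Hence

$$|v^\sharp-v_i|\le C\min\big(1,|x-\varphi_i(t)|/t\big)^{d+2}.$$

Under $P^i$, every moment of $|X(t)-\varphi_i(t)|/\sqrt{\epsilon t}$ is bounded. So the expectation of $|v^\sharp-v_i|^2$ at time $\epsilon s$ is at most $C\min(1,s^{-d-2})$. By dominated convergence and (23),

$$D_i\to\frac1{\omega_d}\int\frac{|u^\sharp(z)-\beta_i|^2}{|z-\beta_i|^{d+2}}\,dz.$$

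Lemma 5 now gives $\mathcal K^\epsilon(v^\sharp)\to\kappa$. Since $N\ge2$, Section 4 shows that this limit is not zero. □

### 5.2 Bounded relative error

We follow Dupuis and Wang [4] in smoothing the minimum of the $G_i$, with one change: the width of the smoothing is proportional to the elapsed time. We then join the result to a smooth subsolution, much as in weak KAM theory [18].

*Proof of Theorem 3.* Let $\mathcal A$ be the union of the graphs of the optimal trajectories.

*The smoothed minimum.* Define a $C^3$ function $\Theta$ on $\mathbb R^N$ by

$$\sum_iq_i^4=1,\qquad q_i=(1-u_i+\Theta(u))_+.$$

Then $\min u-1\le\Theta\le\min u$, and $\Theta=\min u$ when the other coordinates exceed the smallest by at least one. Its partial derivatives are the weights $w_i=q_i^3/\sum_jq_j^3$.

Let $q$ be the second largest of the $q_i$, with $q=0$ if $N=1$. Then

$$\sum_{i<j}w_iw_j\ge cq^3,\qquad0\le\sum_iw_iu_i-\Theta\le Cq^3,\qquad|D^2\Theta|\le Cq^2. \tag{24}$$

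To check this, suppose that $q_1$ is the largest. Then $q_1\ge N^{-1/4}$, which gives the first bound. The middle expression equals $\sum_iw_i(1-q_i)$, where $1-q_1\le Nq^4$ and $w_i\le Cq^3$ for $i>1$. Finally, $|Dw_i|\le Cq^2$ for $i>1$, and $w_1=1-\sum_{i>1}w_i$.

Choose $t_2>0$ so small that, near $\mathcal A\cap\{t\le t_2\}$, all the $G_i$ solve (6), their minimum is $G$, and the $v_i$ are pairwise separated. On a thin compact neighborhood $\mathcal U$ of $\mathcal A$ in $[0,T]\times\mathbb R^d$ define, for a small $\theta>0$,

$$\tilde G=\theta t\,\Theta\Big(\frac{G_1}{\theta t},\dots,\frac{G_N}{\theta t}\Big)\quad\text{for }0<t\le t_2,\qquad\tilde G=G\quad\text{for }t=0\text{ or }t\ge t_2/2.$$

On $\mathcal A\cap\{t_2/2\le t\le t_2\}$ exactly one $G_i$ attains the minimum, because $G$ is smooth there. So the two definitions agree on their overlap if $\mathcal U$ is thin and $\theta$ is small. The function $\tilde G$ has bounded first derivatives, and $G-\theta t\le\tilde G\le G$.

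For $0<t\le t_2$ and small $\theta$, (24) gives

$$\partial_t\tilde G-H(x,D_x\tilde G)=\frac12\sum_{i<j}w_iw_j|v_i-v_j|^2-\theta\Big(\sum_iw_iu_i-\Theta\Big)\ge cq^3,$$

and $|D_x^2\tilde G|\le C+Cq^2/(\theta t)$. From now on constants may depend on $\theta$. Minimizing $cq^3/\epsilon-Cq^2/t$ over $q\ge0$, we obtain on $\mathcal U\cap\{t>0\}$

$$\mathcal D_\epsilon[\tilde G]\ge-C-C\epsilon^2/t^3. \tag{25}$$

*An outer subsolution.* Let $I(x';t,x)$ be the least action from $(0,x')$ to $(t,x)$, and put

$$S^-(t,x)=\sup_{x'}\big\{G(0,x')-\min(|x'|,1)-I(x';t,x)\big\}.$$

This is the negative of the value function of a time-reversed problem with bounded Lipschitz data. It is Lipschitz and satisfies $\partial_tS^-\ge H(x,D_xS^-)$ almost everywhere. Dynamic programming gives $S^-\le G$, with equality on $\mathcal A$.

Suppose that $G-S^-\to0$ along a sequence of points. Then these points lie on paths whose initial points tend to $0$ and whose costs tend to $G(0,0)$. By compactness of paths of bounded action, the points approach $\mathcal A$. Hence $G-S^-\ge3\delta$ outside the interior of $\mathcal U$, for some $\delta>0$.

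Mollify $S^-$, using a one-sided kernel in time, and add a small multiple of $t$. Since $H$ is convex in $p$ and uniformly continuous in $x$ for bounded $p$, this gives a smooth $S$ with bounded derivatives such that

$$\partial_tS\ge H(x,D_xS),\qquad|S-S^-|\le\delta/2.$$

*Gluing.* Decrease $\theta$ so that $\theta T<\delta/4$. Let $\chi$ be smooth, with $0\le\chi'\le1$, $\chi(r)=r$ for $r\le\delta$, and $\chi$ constant for $r\ge2\delta$. Put

$$U=S+\chi(\tilde G-S)\ \text{ on }\mathcal U,\qquad U=S+\chi(2\delta)\ \text{ elsewhere}.$$

The two formulas agree near the boundary of $\mathcal U$. The function $U$ is Lipschitz, is $C^2$ for $t>0$, satisfies $U\le G$, and equals $\tilde G$ near $\mathcal A$.

On $\mathcal U$ its space-time gradient is a convex combination of those of $\tilde G$ and $S$, and $D_x^2U=\chi'D_x^2\tilde G+O(1)$. By convexity of $H$, we get $\mathcal D_\epsilon[U]\ge\chi'\mathcal D_\epsilon[\tilde G]-C$ there. So (25) holds for $U$ on all of $(0,T]\times\mathbb R^d$. We take

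$$v=-\sigma^TD_xU$$

for $t>0$, and $v=0$ at $t=0$. This feedback is bounded and noise-independent.

*The weights.* The right side of (25) has a bounded integral over $[\epsilon,T]$. Apply (9) on this interval, and use $U(T,\cdot)\le g$, $U(0,0)=G(0,0)$ and (22). The result is

$$\frac{dQ_*}{dQ_v}\le C\,e^{C|X(\epsilon)|/\epsilon}\,\frac{dP}{dQ_v}\Big|_{\mathcal F_\epsilon}.$$

Under $Q_v$, each of $X(\epsilon)/\epsilon$ and $\log(dP/dQ_v)|_{\mathcal F_\epsilon}$ is the sum of a bounded term and a martingale term with bounded quadratic variation. All their exponential moments are therefore bounded uniformly in $\epsilon$. This proves the moment bound.

If $N=1$, then $U=G$ near $\mathcal A$, so $Q_v$ and $P^1$ agree on $E_1$ for small $r$. By (22), $dQ_*/dQ_v\to1$ in $Q_v$-probability. The moment bound gives uniform integrability of its square, and hence $R^\epsilon(v)\to1$. □

This also completes the proof of Theorem 1.
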